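# No Regularizer Rescues Softmax: Characterizing Polynomial-Time Policy Gradients with $f$-SoftArgmax Parameterization & Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular MDPs, policy gradient can be made polynomial either by adding a log-barrier to the softmax, or by replacing the softmax with a Tsallis softargmax and regularizing with the matching divergence. We show that only the second remedy survives when states share parameters. We consider logits that are linear in features realizing the action values, and unpreconditioned updates with step sizes of the usual order. On one MDP with four states, two actions and two parameters, softmax policy gradient needs $e^{\Omega(1/(1-\gamma))}$ iterations under *every* symmetric convex regularizer, even one chosen afresh at each step with full knowledge of the MDP. More generally, some regularizer makes an $f$-softargmax parameterization polynomial *if and only if* its tail is polynomial. The coupled regularizer then suffices, with a last-iterate guarantee that needs no Fisher or covariance condition. A mismatched regularizer can keep exact policy gradient away from the optimum forever, under every temperature schedule. In particular, the $\alpha$-Tsallis parameterization with $\beta$-Tsallis regularization is polynomial exactly when $\alpha=\beta<1$.

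## 1 Introduction

Softmax policy gradient can take exponential time, even with exact gradients and an exploratory initial distribution (Li et al., 2023). Labbi et al. (2026) asked whether another parameterization can remove this obstacle without preconditioning. They replaced the softmax by the $f$-softargmax of a divergence generator $f$, and *coupled* it with the regularizer induced by the same $f$. In tabular MDPs, they obtained a polynomial upper bound for Tsallis generators and an exponential upper bound for softmax with entropy.

These bounds do not show that the parameterization is responsible for the gain. Tabular softmax is already polynomial with a log-barrier (Agarwal et al., 2021; Zhang et al., 2021), so in that setting neither a new parameterization nor coupling is needed. Preconditioning is also cheap there. The question matters most when states share parameters, and we answer it for linear logits: both ingredients are needed, and together they suffice.

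**Table 1.** Worst-case cost of unpreconditioned policy gradient on the unregularized objective.

| Parameterization | Regularizer | Tabular | Linear logits (this paper) |
|---|---|---|---|
| softmax | log-barrier | polynomial (Agarwal et al., 2021) | at least exponential |
| softmax | best adaptive choice | polynomial (same) | at least exponential |
| $\alpha$-Tsallis, $\alpha<1$ | $\beta$-Tsallis, $\beta\ne\alpha$ | – | exact gradients never converge |
| $\alpha$-Tsallis, $\alpha<1$ | $\alpha$-Tsallis | polynomial (Labbi et al., 2026) | polynomial |

We make three contributions, which combine into the characterization of Theorem 5.4.

- **Polynomial tails and coupling suffice** (Theorem 4.1). Coupled REINFORCE has polynomial last-iterate sample complexity, with no spectral assumption on the features.
- **Polynomial tails are necessary** (Theorem 5.1). A single MDP gives a lower bound in terms of the tail of the parameterization, for all regularizers at once.
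- **Coupling is necessary** (Theorem 5.2). Under a mismatched regularizer, a contextual bandit with three contexts traps the iterates, whatever the temperatures.

Section 2 sets up the problem. Sections 3 and 4 treat coupled pairs, and Section 5 gives the lower bounds. All proofs are in the appendix.

**Related work.** *(Tabular policy gradient.)* The lower bound of Li et al. (2023) is doubly exponential, but concerns the unregularized method. Like theirs, our first construction uses a slow downstream state whose value misleads upstream states. Other alternatives to softmax include the escort transform (Mei et al., 2020) and the Hadamard parameterization (Liu et al., 2023).

*(Function approximation.)* Polynomial rates for unpreconditioned methods usually assume gradient domination or a non-degenerate Fisher matrix (Yuan et al., 2022; Fatkhullin et al., 2023). Unregularized log-linear policy gradient has been studied in bandits under ordering conditions (Mei et al., 2023), and it can fail under realizability from a bad initialization (Lin et al., 2025). Chen et al. (2026) prove linear convergence of the entropy-regularized softmax flow under realizability and further feature conditions, at a rate set by a smallest eigenvalue along the flow. Our Lemma 3.1 combines their gradient identity with the tabular one of Labbi et al. We then test the gradient against a policy-improvement direction, as Bhandari and Russo (2024) do, which avoids eigenvalues.

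*(Links and losses.)* The operators we use come from Roulet et al. (2025). Coupling is the analogue of the matching losses of Auer et al. (1995), who showed that a mismatched link and loss can create local minima in supervised learning. The case $\alpha=0$ is inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

## 2 Background

**Reinforcement learning.** Let $(\mathcal S,\mathcal A,\gamma,\mathsf P,r,\rho)$ be a finite discounted MDP with $K\ge2$ actions and rewards in $[0,1]$. Put $H=1/(1-\gamma)$. A policy $\pi$ has value $v_\pi$ and normalized discounted state occupancy $d^\pi\ge\rho/H$. The optimal value is $v_\star$.

**Parameterizations on the simplex.** A generator is a $C^3$ function $f$ on $(0,\infty)$ with $f''>0$ and $f'(0^+)=-\infty$, normalized by $f(1)=f'(1)=0$ and $f''(1)=1$. The divergence to the uniform distribution is $D^f(p)=\frac1K\sum_af(Kp_a)$. For $z\in\mathbb R^K$, let
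$$\Psi(z)=\max_p\{\langle p,z\rangle-D^f(p)\},$$
where $p$ ranges over the simplex. The $f$-softargmax $p(z)$ is the maximizer. It is interior, so the Lagrange conditions give
$$p_a(z)=h(z_a-\nu(z))/K,\qquad h=(f')^{-1},\tag{1}$$
for a normalizer $\nu(z)$. We call $\ell\mapsto h(-\ell)$ the *tail* of $f$. The tail is *polynomial* if $h(-\ell)\ge\ell^{-k}$ for some $k$ and all large $\ell$.

The Tsallis generators are defined by $f_\alpha''(u)=u^{\alpha-2}$ for $\alpha\in[0,1]$. The case $\alpha=1$ gives softmax and entropy, with tail $e^{-\ell}$. For $\alpha<1$ the tail is $(1+(1-\alpha)\ell)^{-1/(1-\alpha)}$. The divergence $D^{f_0}$ is the log-barrier.

**Shared parameters.** Each pair $(s,a)$ has a feature $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. Let $\Phi_s$ have rows $\phi(s,a)^\top$, and set $\pi_\theta(\cdot|s)=p(\Phi_s\theta)$. We write $d^\theta=d^{\pi_\theta}$ and
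$$\operatorname{gap}(\theta)=v_\star(\rho)-v_{\pi_\theta}(\rho).$$

**Regularized value functions.** A *regularizer* is a convex, differentiable, permutation-invariant function $\Omega$ on the interior of the simplex that vanishes at the uniform distribution. Thus $\Omega\geq 0$, and $\Omega=0$ is allowed. Let $v^\Omega_\theta$ be the value of $\pi_\theta$ for the reward $r(s,a)-\Omega(\pi_\theta(\cdot|s))$. Put $q^\Omega_\theta=r+\gamma\mathsf Pv^\Omega_\theta$ and $J(\theta)=v^\Omega_\theta(\rho)$. Differentiating the Bellman equation gives
$$\nabla J(\theta)=H\,\mathbb E_{s\sim d^\theta}\Big[\sum_a\nabla_\theta\pi_\theta(a|s)\,q^\Omega_\theta(s,a)-\nabla_\theta\Omega(\pi_\theta(\cdot|s))\Big].\tag{2}$$

To estimate it, draw independent times $i,j$, each equal to $k\geq0$ with probability $(1-\gamma)\gamma^k$, and run $\pi_\theta$ from $\rho$. Let $(S,A)$ and $(S',A')$ be the pairs visited at times $i$ and $i+1+j$. The REINFORCE estimator
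$$\begin{aligned}\hat\nabla&=H\big[\hat q\,\nabla_\theta\log\pi_\theta(A|S)-\nabla_\theta\Omega(\pi_\theta(\cdot|S))\big],\\ \hat q&=r(S,A)+\gamma H\big[r(S',A')-\Omega(\pi_\theta(\cdot|S'))\big]\end{aligned}\tag{3}$$
is unbiased and uses one episode of expected length $2H$.

> **Algorithm 1 (regularized policy gradient).** Set $\theta_0=0$. For $t=0,1,\dots$:
> 1. Choose a regularizer $\Omega_t$, a step size $\eta_t\ge0$ and a batch size $N_t\geq1$.
> 2. Average $N_t$ independent copies of (3) at $\theta_t$ to get $\bar\nabla_t$.
> 3. Choose $\zeta_t\in[0,1]$ and set $\theta_{t+1}=\zeta_t(\theta_t+\eta_t\bar\nabla_t)$.

Every choice may depend on the whole past and on the MDP. The value $N_t=\infty$ stands for the exact gradient. The factor $\zeta_t$ covers weight decay, projection onto a centered ball, and restarts.

Let $G_t$ be the maximum of $\Omega_t(p(z))+\|\nabla_z\Omega_t(p(z))\|_\infty$ over the current logits $z=\Phi_s\theta_t$, $s\in\mathcal S$. A run is *$\delta$-stable* if
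$$\eta_t(1+G_t)\le\delta(1-\gamma)^2\quad\text{for all }t,\tag{4}$$
and *stable* if this holds with $\delta=1-\gamma$. This is the usual inverse-smoothness scale. For example, the unregularized step size $(1-\gamma)^3/8$ of Agarwal et al. (2021) is stable.

## 3 Coupling under Shared Parameters

We make one assumption on the generator and two on the MDP, with $B,C\ge1$.

**Assumption $\mathbf A_f$.** *The function $f''$ is nonincreasing, $u^2f''(u)$ is nondecreasing, and $\omega:=\sup_{0<u\le K}1/(uf''(u))<\infty$.*

All Tsallis generators satisfy this with $\omega=K^{1-\alpha}$. The normalized Jensen–Shannon generator also satisfies it.

**Assumption $\mathbf A_\phi(B)$.** *For every $v$ with $\|v\|_\infty\le H$, there are $\xi$ with $\|\xi\|_2\le B$ and a function $v_0$ such that $r(s,a)+\gamma\mathsf Pv(s,a)=\langle\phi(s,a),\xi\rangle+v_0(s)$ for all $s,a$.*

Linear MDPs (Jin et al., 2020) satisfy this with $B=H\sqrt d$. Tabular MDPs are the case of one-hot features.

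**Assumption $\mathbf A_\rho(C)$.** *Some optimal policy $\pi_\star$ satisfies $d^{\pi_\star}\le C\rho$.*

In this section and the next, these assumptions hold and the regularizer is coupled: $\Omega=\lambda D^f$ with $\lambda>0$. Define
$$\ell=B/\lambda,\qquad\Theta=\{\|\theta\|_2\le\ell\},\qquad\mathrm d_f=1+f(K)/K+\log(1+2\ell),$$
and assume $\lambda\mathrm d_f\le1$. Let $\mathsf M(z)$ be the Jacobian of $p$ at $z$.

**Lemma 3.1.** *For every $\theta\in\Theta$ there is $\bar\theta\in\Theta$ such that $q^\Omega_\theta(s,\cdot)-\lambda\Phi_s\bar\theta$ is constant across actions at each state. Moreover,*
$$\nabla J(\theta)=\lambda H\,\mathbb E_{s\sim d^\theta}\big[\Phi_s^\top\mathsf M(\Phi_s\theta)\Phi_s\big](\bar\theta-\theta).$$

This is where coupling enters. The gradient is a positive semidefinite matrix applied to the direction of the regularized greedy policy.

**Lemma 3.2.** *On $\Theta$, we have $\|\nabla^2J\|_2\le L:=13\omega^2H^2(B+H)$ and $\|\hat\nabla\|_2\le V:=2\omega H(B+H)$.*

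The matrix in Lemma 3.1 may be singular. Its quadratic form in the single direction $\bar\theta-\theta$ still controls the suboptimality.

**Theorem 3.3.** *Let $\mu=2h(-2\ell)/(CHK)$. For every $\theta\in\Theta$,*
$$\langle\nabla J(\theta),\bar\theta-\theta\rangle\ \ge\ \mu\,\big(v_\star(\rho)-J(\theta)-\lambda H\mathrm d_f\big).$$

## 4 Convergence Analysis

**Theorem 4.1.** *Let $\epsilon\in(0,1)$, and let $\lambda$ solve $4\lambda H\mathrm d_f=\epsilon$. Run Algorithm 1 with $\Omega_t=\lambda D^f$, a constant step size $0<\eta\le1/(2L)$, batch size $N$, and projection onto $\Theta$. If*
$$N\ge\frac{32\ell^2V^2}{\mu^2\epsilon^2},\qquad T\ge\frac{8\ell^2}{\eta\mu^2\epsilon}\log\frac{4H}\epsilon,$$
*then $\mathbb E[\operatorname{gap}(\theta_T)]\le\epsilon$. The run is stable if $\eta\le1/(2LH)$.*

**Corollary 4.2.** *With $\eta=1/(2L)$, the number of episodes is*
$$O\!\left(\frac{(\omega CK)^4H^8(B+H)^3\,\ell^4}{\epsilon^3\,h(-2\ell)^4}\log\frac{4H}\epsilon\right),\qquad \ell=O\!\left(\frac{BH}\epsilon\Big(\frac{f(K)}K+\log\frac{2BH}\epsilon\Big)\right).$$
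*For $f_\alpha$ with $\alpha<1$, this is $\mathrm{poly}(H,B,C,K)\cdot\widetilde O(\epsilon^{-7-4/(1-\alpha)})$.*

The number of states and the dimension enter only through $B$ and $C$. At $\alpha=0$ the rate is $\epsilon^{-11}$, against $\epsilon^{-12}$ in the tabular bound of Labbi et al. (2026). We do not claim that this exponent is optimal.

## 5 Lower Bounds and Characterization

The lower bounds use two actions, $0$ and $1$, with $\phi(s,0)=0$ and $\phi(s,1)=\phi(s)$. Then $\pi_\theta(1|s)=\sigma(z_s)$ with $z_s=\langle\phi(s),\theta\rangle$. We allow any *link* $\sigma$, meaning a $C^2$ bijection from $\mathbb R$ to $(0,1)$ with
$$\sigma'>0,\qquad\sigma(-z)=1-\sigma(z),\qquad|\sigma''|\le\kappa\sigma'\quad\text{for some }\kappa\ge1.$$
Every generator satisfying $\mathbf A_f$ gives a link (Appendix G). For softmax, $\kappa=1$.

**The tail.** For $H\ge13$, put $\Lambda=\gamma H/12\geq1$, and let $\mathcal M_\gamma$ be the following deterministic MDP.

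| State | $\rho$ | $\phi(s)$ | Action 0: reward, next state | Action 1: reward, next state |
|---|---|---|---|---|
| $+$ | $3/4$ | $(\frac12,\frac12)$ | $2/3$, $o$ | $0$, $c$ |
| $-$ | $1/12$ | $(-\frac12,\frac12)$ | $5/6$, $o$ | $0$, $c$ |
| $c$ | $1/12$ | $(\frac1{2\Lambda},0)$ | $0$, $c$ | $1/(\gamma H)$, $c$ |
| $o$ | $1/12$ | $(0,0)$ | $0$, $o$ | $0$, $o$ |

**Theorem 5.1.** *The MDP $\mathcal M_\gamma$ satisfies $\mathbf A_\phi(5H)$ and $\mathbf A_\rho(12)$. For every link and every $\delta$-stable run of Algorithm 1, with arbitrary regularizers $\Omega_t$,*
$$\mathbb P\Big(\min_{t\le T}\operatorname{gap}(\theta_t)\le\tfrac1{300}\Big)\le T\Big[18\,e^{-1/(288\kappa^2\delta)}+\sigma\Big(-\frac{\gamma H}{72\kappa}\Big)\Big].$$
*For softmax and a stable run, this is at most $19\,T\,e^{-H/288}$.*

***Sketch of the proof.*** Write $\theta=(2x,2y)$, so that $z_\pm=y\pm x$ and $z_c=x/\Lambda$. Action 1 is optimal everywhere, so $y$ must become positive. While $x\ll\Lambda$, state $c$ is played poorly, and the rewards push $y$ down. Once $x$ is of order $\Lambda$, they may push $y$ up. But near $y=0$ both $|z_+|$ and $|z_-|$ are then of order $\Lambda$, so the push is as small as the tail. A regularizer cannot help: these two logits have nearly equal magnitude and state $+$ is more frequent, so its net effect on $y$ is downward. $\square$

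**The coupling.** View $\Omega$ as a function of the probability of action 1, and define
$$g(z)=\Omega'(\sigma(z)).$$
The function $g$ is odd and nondecreasing. A coupled pair has $g(z)=\lambda z$, by (1). We call the pair *mismatched* if
$$\limsup_{z\to\infty}g(bz)/g(z)<b\quad\text{for some }b>0.$$

**Theorem 5.2.** *Suppose that $\sigma'(z)\sim c_\sigma z^{1-n}$ as $z\to\infty$, with $c_\sigma>0$ and $n>2$. Suppose that $g$ is unbounded, $\sigma'g$ is bounded, and the pair is mismatched. Then there are $c_0>0$ and a contextual bandit with three contexts and two parameters, satisfying $\mathbf A_\phi(1)$ and $\mathbf A_\rho(1/c_0)$, with the following property. For every $\gamma$, every $\delta\le c_0$, and every $\delta$-stable run with $\Omega_t=\lambda_t\Omega$ and arbitrary $\lambda_t\ge0$,*
$$\mathbb P\Big(\min_{t\le T}\operatorname{gap}(\theta_t)\le c_0\Big)\le27\,T\,e^{-c_0/\delta}.$$
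*With exact gradients, $\operatorname{gap}(\theta_t)>c_0$ for all $t$.*

**Remark 5.3 (Larger step sizes).** Multiplying all features by $\varsigma\le1$ acts on the logits like multiplying the step sizes by $\varsigma^2$, and it turns $B$ into $B/\varsigma$. The lower bounds for stable runs therefore persist, with $B$ polynomial in $H$, under any fixed cap $\eta_t(1+G_t)\le H^k$.

**The characterization.** Call a generator *efficient with a family of regularizers* if there is a polynomial $P$ with the following property. For every MDP satisfying $\mathbf A_\phi(B)$ and $\mathbf A_\rho(C)$ and every $\epsilon\in(0,1)$, some stable run with regularizers from that family reaches $\mathbb E[\operatorname{gap}(\theta_T)]\le\epsilon$ within $P(H,B,C,K,1/\epsilon)$ episodes.

**Theorem 5.4.**

1. *A generator satisfying $\mathbf A_f$ is efficient with the family of all regularizers if and only if its tail is polynomial. In that case its coupled regularizer at a constant temperature suffices.*
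2. *For $\alpha,\beta\in[0,1]$, the generator $f_\alpha$ is efficient with $\{\lambda D^{f_\beta}:\lambda\ge0\}$ if and only if $\alpha=\beta<1$.*

In the positive statements, the hyperparameters depend only on $f,H,B,C,K,\epsilon$. The negative statements hold even when they are tuned to the MDP.

## 6 Conclusion

With shared parameters, the parameterization decides whether unpreconditioned policy gradient can be polynomial. No regularizer compensates for the light tail of the softmax, and within the Tsallis family only the matching regularizer works. Our lower bounds do not cover unbounded step sizes, preconditioners such as Adam, state-dependent regularizers, or penalties centered at a previous policy. The optimal exponent in Corollary 4.2 remains open, as does the borderline case where $g(z)/z$ varies slowly without being constant.

# Appendix

## A Properties of the $f$-softargmax

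Assume $\mathbf A_f$. Write $u_a=Kp_a(z)$, $w_a=1/(Kf''(u_a))$ and $W=\sum_aw_a$. Then $w_a\le\omega p_a$ and $W\le\omega$. The two monotonicity conditions give $|f'''(u)|\le2f''(u)/u$. Hence, at $u=h(\cdot)\le K$,
$$|h''|/h'=|f'''(u)|/f''(u)^2\le2\omega.\tag{5}$$

**Lemma A.1.** *Let $\|z\|_\infty\le\ell$.*

1. *We have $h(-2\ell)\le u_a\le K$ and $0\le D^f(p(z))\le\max_az_a-\Psi(z)\le\mathrm d_f$.*
2. *We have $\mathsf M(z)=\operatorname{diag}(w)-ww^\top/W$ and $\nabla_zD^f(p(z))=\mathsf M(z)z$.*
3. *Along a direction $e$ with $\|e\|_\infty\le1$, we have $|\dot p_a|\le2\omega p_a$, $\|\dot p\|_1\le\omega$ and $\|\ddot p\|_1\le4\omega^2$.*

*Proof.* (1) The $u_a$ average to $1=h(0)$, so $\min_a z_a\le\nu\le\max_a z_a$. This gives the bounds on $u_a$. Also, $D^f(p(z))=\langle p(z),z\rangle-\Psi(z)\le\max_a z_a-\Psi(z)$.

For the last bound, let $t=1/(1+2\ell)$. Let $p'$ mix a maximizing action, with weight $1-t$, and the uniform distribution, with weight $t$. Then
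$$\max_a z_a-\Psi(z)\le2\ell t+D^f(p')\le1+f(K)/K+f(t).$$
Since $f''(u)\le u^{-2}$ on $(0,1]$, we have $f(t)\le\log(1/t)$.

(2) The normalizer is $C^2$ by the implicit function theorem. Differentiating (1) gives $\dot p_a=w_a(e_a-\dot\nu)$. Since $\sum_a\dot p_a=0$, we get $\dot\nu=\sum_aw_ae_a/W$. The derivative of $D^f(p(z))$ is $\sum_af'(u_a)\dot p_a=\langle z,\dot p\rangle$.

(3) We have $|e_a-\dot\nu|\le2$, and the variance of $e$ under $w/W$ is at most $1$. This gives the first two bounds. Next,
$$\ddot p_a=h''(z_a-\nu)(e_a-\dot\nu)^2/K-w_a\ddot\nu.$$
By (5), the first terms have total absolute value at most $2\omega W$. Since $\sum_a\ddot p_a=0$, the same bound holds for $W|\ddot\nu|$. $\square$

**Lemma A.2.** *For $\|z\|_\infty\le\ell$ and any $\bar z$,*
$$\Psi(\bar z)-\langle p(z),\bar z\rangle+D^f(p(z))\le\frac K{2h(-2\ell)}\,(\bar z-z)^\top\mathsf M(z)(\bar z-z).$$

*Proof.* Let $\bar u=Kp(\bar z)$ and $m=K/h(-2\ell)$, so that $m\ge\max(1,\bar u_a/u_a)$. Let $e$ be $\bar z-z$ minus its mean under $w/W$. Since $z_a=f'(u_a)+\nu$ and $\sum_a(\bar u_a-u_a)=0$, the left side equals
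$$\frac1K\sum_a\big[(\bar u_a-u_a)e_a-\mathcal B_a\big],\qquad\mathcal B_a=f(\bar u_a)-f(u_a)-f'(u_a)(\bar u_a-u_a).$$

We claim that $\mathcal B_a\ge f''(u_a)(\bar u_a-u_a)^2/(2m)$. If $\bar u_a\le u_a$, this holds because $f''$ is nonincreasing. If $\bar u_a=tu_a$ with $t>1$, use $f''(u)\ge u_a^2f''(u_a)/u^2$ for $u\ge u_a$ to get
$$\mathcal B_a\ge u_a^2f''(u_a)(t-1-\log t)\ge u_a^2f''(u_a)\frac{(t-1)^2}{2t}.$$
The last step is the inequality $\log t\le(t-1/t)/2$.

By Young's inequality, each bracket is at most $me_a^2/(2f''(u_a))$. Finally, $\sum_aw_ae_a^2=(\bar z-z)^\top\mathsf M(z)(\bar z-z)$. $\square$

## B Regularity of the Coupled Objective

Fix $\theta\in\Theta$, and write $z=\Phi_s\theta$, $v=v_\theta^\Omega$ and $q=q^\Omega_\theta$. By Lemma A.1(1), the regularized reward $\tilde r(s)=\langle p(z),r(s,\cdot)\rangle-\lambda D^f(p(z))$ lies in $[-1,1]$. Hence $\|v\|_\infty\le H$.

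**Proof of Lemma 3.1.** Let $\xi$ be the vector of least norm given by $\mathbf A_\phi(B)$ for this $v$, and put $\bar\theta=\xi/\lambda$. By Lemma A.1(2), the integrand in (2) is $\Phi_s^\top\mathsf M(z)(q(s,\cdot)-\lambda z)$. The claim follows because $\mathsf M(z)$ annihilates constant vectors. $\square$

**Proof of Lemma 3.2.** A unit direction in $\theta$ moves each logit vector in a direction $e$ with $\|e\|_\infty\le1$. Lemma A.1 and $\lambda\|z\|_\infty\le B$ give
$$|\dot{\tilde r}|=|\langle\dot p,r-\lambda z\rangle|\le2\omega B,\qquad|\ddot{\tilde r}|=|\langle\ddot p,r-\lambda z\rangle-\lambda\langle\dot p,e\rangle|\le9\omega^2B.$$
The state transition matrix $\mathsf P_\theta$ satisfies $\|\dot{\mathsf P}_\theta\|_\infty\le\omega$ and $\|\ddot{\mathsf P}_\theta\|_\infty\le4\omega^2$. Differentiating $v=\tilde r+\gamma\mathsf P_\theta v$ twice yields
$$\|\dot v\|_\infty\le H(2\omega B+\omega H),\qquad\|\ddot v\|_\infty\le H\big(9\omega^2B+2\omega\|\dot v\|_\infty+4\omega^2H\big)\le L.$$
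For the estimator, use $|\hat q|\le H$, $\|\nabla_\theta\log\pi_\theta\|_2\le2\omega$ and $\|\nabla_\theta\Omega\|_2\le\omega B$. $\square$

**Proof of Theorem 3.3.** The performance difference identity (Kakade and Langford, 2002) holds for any function $v$, by telescoping. It reads
$$v_\star(\rho)-J(\theta)=H\,\mathbb E_{s\sim d^{\pi_\star}}\big[\langle\pi_\star(\cdot|s),q(s,\cdot)\rangle-v(s)\big].$$
Put $\bar z=\Phi_s\bar\theta$. Since $v(s)=\langle p(z),q(s,\cdot)\rangle-\lambda D^f(p(z))$, Lemmas A.1(1) and A.2 bound the bracket by
$$\lambda\big[\max_a\bar z_a-\langle p(z),\bar z\rangle+D^f(p(z))\big]\le\lambda\mathrm d_f+\frac{\lambda K}{2h(-2\ell)}(\bar z-z)^\top\mathsf M(z)(\bar z-z).$$
The quadratic form is nonnegative, and $d^{\pi_\star}\le CHd^\theta$. By Lemma 3.1, its expectation under $d^\theta$ is $\langle\nabla J(\theta),\bar\theta-\theta\rangle/(\lambda H)$. $\square$

## C Convergence of Stochastic Policy Gradient

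**Proof of Theorem 4.1.** The map $\lambda\mapsto\lambda\mathrm d_f$ increases continuously from $0$ to $\infty$, so $\lambda$ is well defined. We compare each update with a short feasible step, as in Zhang et al. (2020). Put
$$\Gamma_t=v_\star(\rho)-J(\theta_t)-\lambda H\mathrm d_f,\qquad\Delta=\theta_{t+1}-\theta_t.$$
Lemma 3.2, the bound $L\le1/(2\eta)$ and Young's inequality give
$$J(\theta_{t+1})\ge J(\theta_t)+\langle\bar\nabla_t,\Delta\rangle-\frac{\|\Delta\|_2^2}{2\eta}-\eta\|\bar\nabla_t-\nabla J(\theta_t)\|_2^2.$$

The projected step maximizes $\langle\bar\nabla_t,\Delta\rangle-\|\Delta\|_2^2/(2\eta)$ subject to $\theta_t+\Delta\in\Theta$. We may therefore replace $\Delta$ on the right by $\tau(\bar\theta_t-\theta_t)$, where $\tau=\eta\mu\epsilon/(8\ell^2)\le1$. Taking expectations and using Theorem 3.3,
$$\mathbb E\Gamma_{t+1}\le(1-\tau\mu)\,\mathbb E\Gamma_t+\frac{2\tau^2\ell^2}\eta+\frac{\eta V^2}N.$$
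Since $\mu\le1$ and $\Gamma_0\le H$,
$$\mathbb E\Gamma_T\le He^{-\tau\mu T}+\frac{2\tau\ell^2}{\eta\mu}+\frac{\eta V^2}{N\tau\mu}\le\frac{3\epsilon}4.$$
The regularizer is nonnegative, so $\operatorname{gap}(\theta_T)\le\Gamma_T+\epsilon/4$. Stability follows from $G_t\le1+\omega B$. $\square$

**Proof of Corollary 4.2.** Multiply the bounds on $N$ and $T$. We have $\ell=4BH\mathrm d_f/\epsilon$, so
$$\mathrm d_f\le1+f(K)/K+\log(1+8BH/\epsilon)+\log\mathrm d_f.$$
The bound on $\ell$ follows from $\log\mathrm d_f\le\mathrm d_f/2$. $\square$

## D Tools for the Lower Bounds

The next lemma is an exponential drift bound in the style of Hajek (1982). We write $\mathbb E_t$ for the expectation over the batch at step $t$, given everything before it.

**Lemma D.1.** *Let $U_1,\dots,U_m$ satisfy $U_j(0)\le0$ and $U_j(\zeta\theta)\le\zeta U_j(\theta)$ for $\zeta\in[0,1]$. Let $\tau,k>0$ and $\beta_0\ge0$. Define*
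$$\mathcal K=\{\theta:\max_jU_j(\theta)\le\tau\},\qquad Y_j=U_j(\theta_t+\eta_t\bar\nabla_t)-U_j(\theta_t).$$
*Suppose that whenever $\theta_t\in\mathcal K$, each $j$ satisfies $|Y_j|\le1/k$ and*
$$U_j(\theta_t)\ge0\quad\Longrightarrow\quad\mathbb E_t[Y_j+kY_j^2]\le\beta_0.$$
*Then the iterates leave $\mathcal K$ by time $T$ with probability at most $mT(9e^{-k\tau}+k\beta_0)$. If the gradients are exact, $\beta_0=0$ and $k\tau\ge1$, they never leave.*

*Proof.* Fix $j$, and let $Z_t=\exp(kU_j(\theta_t)_+)$, stopped at the first exit from $\mathcal K$. Before the exit, $U_j(\theta_{t+1})_+\le(U_j(\theta_t)+Y_j)_+$.

If $U_j(\theta_t)<1/k$, then $Z_{t+1}\le e^2$. Otherwise $Z_{t+1}\le Z_te^{kY_j}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we then have $\mathbb E_tZ_{t+1}\le Z_t+k\beta_0e^{k\tau}$.

Hence $\mathbb EZ_T\le1+T(e^2+k\beta_0e^{k\tau})$. An exit through $U_j>\tau$ forces $Z_T>e^{k\tau}$. Markov's inequality and a union bound give the first claim.

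In the exact case, $Y_j\le0$ when $U_j(\theta_t)\geq0$, and $Y_j\le\tau$ otherwise. So $\theta_{t+1}\in\mathcal K$. $\square$

**Two-action formulas.** Integrating $|\sigma''|\le\kappa\sigma'$ gives
$$\sigma'\le\kappa\min(\sigma,1-\sigma),\qquad\sigma'(z')\le e^{\kappa|z-z'|}\sigma'(z),\qquad\sigma(-|z|)\ge\tfrac12e^{-\kappa|z|}.\tag{6}$$
For the current regularizer, write $R=\Omega_t\circ\sigma$ and $g_t=\Omega_t'\circ\sigma$. Then $R'=\sigma'g_t$, and convexity gives $0\le R\le|g_t|/2$.

The estimator (3) has the form $\hat\nabla=\sum_s\phi(s)X_s$, where $X_s=0$ unless $S=s$. Let $\Delta_s=q(s,1)-q(s,0)$ for the regularized action values, and let $n_s=Hd^\theta(s)$. If $|\hat q|\le Q_s$ whenever $S=s$, then
$$\begin{aligned}\mathbb EX_s&=n_s\sigma'(z_s)\big(\Delta_s-g_t(z_s)\big),\\ \mathbb E|X_s|&\le n_s\sigma'(z_s)\big(2Q_s+|g_t(z_s)|\big),\\ |X_s|&\le H(\kappa Q_s+G_t).\end{aligned}\tag{7}$$
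Indeed, the score with respect to $z_s$ is $\sigma'/\sigma$ with probability $\sigma$, and $-\sigma'/(1-\sigma)$ otherwise.

## E Proof of Theorem 5.1

**The assumptions.** Let $r_+=2/3$ and $r_-=5/6$. For any $v$, the action gaps of $r+\gamma\mathsf Pv$ are
$$\Delta_\pm=\gamma(v(c)-v(o))-r_\pm,\qquad\Delta_c=\frac1{\gamma H}=\frac1{12\Lambda},\qquad\Delta_o=0.$$
They equal $\langle\phi(s),\xi\rangle$ for $\xi=(1/6,\Delta_++\Delta_-)$, and $\|\xi\|_2\le5H$ when $\|v\|_\infty\le H$. Assumption $\mathbf A_\rho(12)$ holds because $\rho\ge1/12$.

**The trap.** Write $\theta=(2x,2y)$, so that $z_\pm=y\pm x$ and $z_c=x/\Lambda$. We apply Lemma D.1 with
$$\tau=\frac1{6\kappa},\qquad k=\frac1{48\kappa\delta},\qquad U_1=y-2\tau,\qquad U_2=z_--3\tau.$$
On $\mathcal K=\{y\le3\tau,\ z_-\le4\tau\}$, (6) gives $\pi_\theta(0|-)\ge\frac12e^{-2/3}>\frac14$. Action 0 loses $1/6$ at state $-$, whose optimal value is $1$. Hence $\operatorname{gap}(\theta)\ge1/288$ on $\mathcal K$.

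Both $U_j$ are affine. Averaging a batch preserves the mean of $Y_j$ and cannot increase its second moment or its maximum. So it suffices to treat a single sample, for which
$$Y_1=\frac{\eta_t}4(X_++X_-),\qquad Y_2=\frac{\eta_t}2X_--\frac{\eta_t}{4\Lambda}X_c.$$

Put $\bar R=\gamma HR(z_c)\ge0$. In (7) we have $n_\pm=\rho(\pm)$, and we may take $Q_\pm=1+\bar R$ and $Q_c=2(1+\bar R)$. Condition (4) then gives
$$\eta_t|X_s|\le3\kappa\delta.\tag{8}$$
In particular, $|Y_j|\le1/k$.

The regularized gaps are $\Delta_\pm=\sigma(z_c)-\bar R-r_\pm$. Since $\sigma'\le\kappa/2$, we have $\sigma(\tau)\le7/12$. Therefore
$$\Delta_\pm\le-\tfrac1{12}(1+\bar R)+\mathbf 1\{x>\Lambda\tau\}.\tag{9}$$

**Drift of $U_1$.** Let $\theta\in\mathcal K$ with $y\ge2\tau$. Then $z_+=2y-z_-\ge0$, so $R'(z_+)\ge0$. If $z_-\ge0$, then also $R'(z_-)\ge0$. If $z_-<0$, then $|z_-|\le z_+\le|z_-|+1/\kappa$. Monotonicity of $g_t$ and (6) then give $|R'(z_-)|\le3R'(z_+)$. Since $\rho(+)=9\rho(-)$, in both cases
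$$\sum_\pm\rho(\pm)R'(z_\pm)\ge\frac12\sum_\pm\rho(\pm)|R'(z_\pm)|.$$

If $x>\Lambda\tau$, then (6) gives $\sigma'(z_\pm)\le e^{1/2}\sigma'(x)\le2\kappa\sigma(-\Lambda\tau)$. Combining these facts with (7) and (9),
$$\mathbb E[X_++X_-]\le-\tfrac1{24}\mathbb E\big[|X_+|+|X_-|\big]+2\kappa\sigma(-\Lambda\tau).$$
At most one $X_s$ is nonzero, so (8) gives $k|Y_1|\le1/64$. As $\eta_t\le\delta$, we obtain
$$\mathbb E[Y_1+kY_1^2]\le\beta_0:=\kappa\delta\,\sigma(-\Lambda\tau).$$

**Drift of $U_2$.** Let $\theta\in\mathcal K$ with $z_-\ge3\tau$. Then $x=y-z_-\le0$, so $g_t(z_-)\ge0\ge g_t(z_c)$. By (7) and (9),
$$\mathbb EX_-\le-\tfrac1{24}\mathbb E|X_-|.$$
Using $\bar R\le\gamma H|g_t(z_c)|/2$, we also have
$$\mathbb E|X_c|\le n_c\sigma'(z_c)\big(4+(2\gamma H+1)|g_t(z_c)|\big)\le4\gamma H\,\mathbb EX_c=48\Lambda\,\mathbb EX_c.$$

Write $Y_2=Y'+Y''$, with $Y'=\eta_tX_-/2$ and $Y''=-\eta_tX_c/(4\Lambda)$. We have shown that $\mathbb EY'\le-\mathbb E|Y'|/24$ and $\mathbb EY''\le-\mathbb E|Y''|/(48\Lambda)$. By (8), $k|Y'|\le1/32$ and $k|Y''|\le1/(64\Lambda)$. Since $Y'Y''=0$, it follows that $\mathbb E[Y_2+kY_2^2]\le0$.

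**Conclusion.** Lemma D.1 applies with $m=2$, $k\tau=1/(288\kappa^2\delta)$ and $k\beta_0=\sigma(-\Lambda\tau)/48$. Since $\Lambda\tau=\gamma H/(72\kappa)$, this gives the stated bound. For softmax, use $\sigma(-z)\le e^{-z}$. $\square$

## F Proof of Theorem 5.2

**The instance.** Choose $0<b_1<b_2<b_3<b_4<b$ such that $g(bz)\le b_1g(z)$ for all large $z$. Choose $\iota\in(0,1)$ such that
$$(1-\iota)^2b_3\ge(1+\iota)b_2,\qquad(1+\iota)^2b_1\le(1-\iota)b_2.\tag{10}$$
There are three contexts and an absorbing state $o$, which has zero reward and zero features. Every action leads to $o$. With $\varsigma=1/(1+b)$, set
$$\phi(1)=(1,0),\quad\phi(2)=(0,1),\quad\phi(3)=\varsigma(b_4,-1),\quad\xi=\varsigma(1,b_3).$$
In context $i$, action 0 pays $0$ and action 1 pays $r_i=\langle\phi(i),\xi\rangle\in(0,1]$. Thus $\mathbf A_\phi(1)$ holds.

The initial masses satisfy $\rho_1+\rho_2=1/2$ and $\rho_2/\rho_1=b^n/b_2$. The mass $\rho_3\in(0,1/4]$ is fixed below, and $o$ receives the rest. Assumption $\mathbf A_\rho$ holds because $\rho$ has full support.

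**The trap.** We fix constants in the following order.

- Choose $M_0>0$ with $g(M_0)>0$.
- Choose $M_1\ge M_0+2$ so large that $F(y):=(y+M_1)^{n-1}\sigma'(y)/c_\sigma$ is at least $1-\iota$ on $[-M_0-1,\infty)$. On this interval $F$ is bounded, and it tends to $1$ at infinity.
- Choose $y_0\ge0$ with $F\le1+\iota$ on $[y_0,\infty)$.
- Choose $M_2\ge M_0$ so large that:
  - (a) $c_\sigma u^{1-n}/\sigma'(x)\in[1-\iota,1+\iota]$ whenever $M_2\le u\le x\le u+1$;
  - (b) $g(bx)\le b_1g(x)$ for $x\ge M_2$;
  - (c) $(1+\iota)(\sup F)\,g(y_0)\le(1-\iota)b_2\,g(M_2)$.

Write $\theta=(x,y)$, take $\tau=1$, and define
$$\varphi(y)=\big(M_2^n+b^{-n}(y+M_1)_+^n\big)^{1/n},$$
$$U_1=x-\varphi(y),\qquad U_2=-x-M_0,\qquad U_3=-y-M_0.$$
Since $\varphi(\zeta y)\ge\zeta\varphi(y)$, these functions are admissible in Lemma D.1. Since $n>2$, they are $C^2$, with gradients and Hessians bounded by some $C_0$.

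The gap is bounded below on $\mathcal K$. If $z_3\le0$, context 3 loses at least $\rho_3r_3/2$. If $z_3>0$, then $y<b_4x$, so $x\le1+M_2+(b_4x+M_1)/b$. As $b_4<b$, this bounds $x$ from above, and context 1 loses a positive constant.

**The drift.** Fix $\lambda=\lambda_t$ and put $E_i=\sigma'(z_i)(1+\lambda|g(z_i)|)$. By (7),
$$\mathbb E\hat\nabla=\sum_{i=1}^3\rho_i\sigma'(z_i)(r_i-\lambda g(z_i))\phi(i),\qquad\mathbb E\|\hat\nabla\|_2\le2(E_1+E_2+E_3).$$

*Claim.* There is $c_1>0$, independent of $\lambda$ and $\rho_3$, such that on $\mathcal K\cap\{U_j\ge0\}$, contexts 1 and 2 together contribute at most $-c_1(E_1+E_2+E_3)$ to $\langle\nabla U_j,\mathbb E\hat\nabla\rangle$.

For $j=2,3$, only context $i=j-1$ contributes, and its logit lies in $[-M_0-1,-M_0]$. The contribution is $-\rho_i\sigma'(z_i)(r_i+\lambda|g(z_i)|)$, which is at most a negative constant times $1+\lambda$. Each $E_i$ is $O(1+\lambda)$, because $\sigma'$ and $\sigma'g$ are bounded. This proves these two cases.

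For $j=1$, we have $\varphi(y)\le x\le\varphi(y)+1$ and $y\ge-M_0-1$. In particular, $x\ge M_2$ and $y\le bx$. The contribution is
$$\rho_1\sigma'(x)\big[r_1(1-\chi b_3)-\lambda\big(g(x)-\chi g(y)\big)\big],$$
where
$$\chi=\frac{\rho_2\varphi'(y)\sigma'(y)}{\rho_1\sigma'(x)}=\frac{F(y)}{b_2}\cdot\frac{c_\sigma\varphi(y)^{1-n}}{\sigma'(x)}.$$
By (a) and (10), $\chi b_3\ge1+\iota$. We also have $\chi g(y)\le(1-\iota)g(x)$. For $y\ge y_0$ this follows from (a), (b) and (10), and for $y<y_0$ it follows from (a) and (c). The contribution is therefore at most $-\iota\rho_1r_1E_1$.

It remains to compare $E_2$ and $E_3$ with $E_1$. For all $\lambda\geq0$,
$$\frac{E_i}{E_1}\le\frac{\sigma'(z_i)}{\sigma'(x)}\max\Big(1,\frac{|g(z_i)|}{g(x)}\Big).$$
The right side is continuous on the closed set $\mathcal K\cap\{U_1\ge0\}$. As $\theta\to\infty$ in this set, $y/x\to b$ and $z_3/x\to-\varsigma(b-b_4)\in(-1,0)$. The tail of $\sigma'$, monotonicity of $g$ and (b) show that the right side stays bounded. This proves the claim.

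**Conclusion.** Context 3 contributes at most $\rho_3C_0E_3$. Fix $\rho_3\le c_1/(2C_0)$. On $\mathcal K\cap\{U_j\ge0\}$ we then have
$$\langle\nabla U_j,\mathbb E\hat\nabla\rangle\le-\tfrac{c_1}4\,\mathbb E\|\hat\nabla\|_2.$$
By (4) and (7), $\eta_t\|\bar\nabla_t\|_2\le\kappa\delta$. Hence $\mathbb E_t\|\eta_t\bar\nabla_t\|_2^2\le\kappa\delta\eta_t\mathbb E\|\hat\nabla\|_2$. Taylor's theorem gives $|Y_j|\le C_0\kappa\delta$ everywhere and, on $\mathcal K\cap\{U_j\ge0\}$,
$$\mathbb E_t[Y_j+kY_j^2]\le\eta_t\,\mathbb E\|\hat\nabla\|_2\Big(-\frac{c_1}4+(C_0+kC_0^2)\kappa\delta\Big).$$
Take $k=c_0/\delta$ with $\delta\le c_0$, for a small enough $c_0$. Then the right side is nonpositive, $|Y_j|\le1/k$ and $k\tau\ge1$. Take $c_0$ also smaller than $\min_s\rho(s)$ and than the lower bound on the gap in $\mathcal K$. Lemma D.1, with $m=3$ and $\beta_0=0$, gives both statements. $\square$

## G Proof of Theorem 5.4

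**The induced link.** Let $K=2$, $u_1=2\sigma(z)$ and $u_0=2-u_1$. By (1), $z=f'(u_1)-f'(u_0)$. Therefore
$$\sigma'=\frac1{2(f''(u_1)+f''(u_0))},\qquad\frac{\sigma''}{\sigma'}=-\frac{f'''(u_1)-f'''(u_0)}{(f''(u_1)+f''(u_0))^2}.$$
By (5), $\sigma$ is a link with $\kappa=2\omega$. Since $f'(2)\le1$, we also have
$$\sigma(-z)\le h(1-z)/2\qquad\text{for }z\ge1.\tag{11}$$

**Part 1.** Suppose that the tail is polynomial. For $u\ge1$ we have $u^{-2}\le f''(u)\le1$. So $\omega=O(K)$ and $f(K)/K\le K/2$. Theorem 4.1 with $\eta=1/(2LH)$ then gives a stable run with polynomially many episodes.

Conversely, suppose that the generator is efficient, and take $\epsilon=1/600$ on $\mathcal M_\gamma$. By Markov's inequality, the run reaches a gap of at most $1/300$ with probability at least $1/2$. It uses $\mathrm{poly}(H)$ iterations, since each iteration uses at least one episode. Theorem 5.1 with $\delta=1/H$ forces $\sigma(-\gamma H/(72\kappa))\ge1/\mathrm{poly}(H)$ for all large $H$. By (11), the tail is polynomial.

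**Part 2.** Part 1 settles the case $\alpha=1$ and the case $\alpha=\beta<1$. Let $\alpha<1$ and $\beta\ne\alpha$. As $z\to\infty$,
$$z\sim\frac{u_0^{\alpha-1}}{1-\alpha},\qquad\sigma'(z)\sim\frac{u_0^{2-\alpha}}2.$$
So $\sigma'$ has a power-law tail with $n=1+(2-\alpha)/(1-\alpha)>2$.

The function $g(z)=f_\beta'(u_1)-f_\beta'(u_0)$ is asymptotic to $u_0^{\beta-1}/(1-\beta)$ if $\beta<1$, and to $\log(1/u_0)$ if $\beta=1$. Thus $g$ is unbounded, $\sigma'g$ is bounded, and
$$g(bz)/g(z)\to b^{(1-\beta)/(1-\alpha)}.$$
The pair is mismatched, with $b=2$ if $\beta>\alpha$ and $b=1/2$ if $\beta<\alpha$.

Take $\epsilon=c_0/2$ on the instance of Theorem 5.2. By Markov's inequality, a stable run needs at least $e^{c_0H}/54$ iterations once $H\ge1/c_0$. Here $B$, $C$, $K$ and $\epsilon$ are constants, so the pair is not efficient. $\square$
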